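# The optimal singular values of skew-symmetric solutions and the spectral-norm approximation problem for the matrix equation $AXB=C$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $AXB=C$ has a real skew-symmetric solution, and let $X_0$ be skew-symmetric. We determine the infimum of every singular value of $X-X_0$ over all skew-symmetric solutions $X$. The answer is read from the eigenvalue curves of a periodic one-parameter family of quadratic forms. It is the maximum of one curve, with exactly one exception. If a gap separates this curve from those above it, and the eigenspace above the gap returns with reversed orientation after a period, then the infimum is the upper edge of the gap. For real symmetric and for Hermitian solutions, with $X_0$ in the same class, the formula holds without exception. The largest singular value gives the optimal approximation error in the spectral norm. From it we derive necessary and sufficient inequalities for $AXB=C$ to have a skew-adjoint, self-adjoint or positive solution with a prescribed norm bound, for arbitrary bounded operators on complex Hilbert spaces.

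*MSC:* 15A24; 15A18; 15A83; 47A62

*Keywords:* Skew-symmetric solution; Optimal approximate solution; Singular value; Inertia; Positive solution

## 1. Introduction

We write $A^*$, $A^+$ and $R(A)$ for the conjugate transpose, the Moore–Penrose inverse and the range of $A$. The singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, continued by zeros, and $\|A\|=\sigma_1(A)$. The number of negative eigenvalues of a Hermitian matrix or form $Q$ is $\nu(Q)$. Three classes $\mathcal K$ of square matrices are treated together:

- **(a)** real skew-symmetric matrices, with $\mathbb F=\mathbb R$;
- **(b)** skew-Hermitian matrices, with $\mathbb F=\mathbb C$;
- **(c)** matrices $iX$ with $X$ real symmetric, with $\mathbb F=\mathbb C$.

The coefficients $A,B$ are real in cases (a) and (c). After multiplication by $i$, cases (b) and (c) cover Hermitian and real symmetric solutions. We study two problems.

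**Problem I.** Let $A\in\mathbb F^{m\times n}$, $B\in\mathbb F^{n\times p}$ and $C\in\mathbb F^{m\times p}$ be such that $S_E=\{X\in\mathcal K: AXB=C\}$ is nonempty. Given $X_0\in\mathcal K$ of order $n$ and an integer $j\ge0$, even in case (a), determine
$$d_j=\inf_{X\in S_E}\sigma_{j+1}(X-X_0).$$

**Problem II.** Given bounded Hilbert space operators $A,B,C$, decide whether $AXB=C$ has a skew-adjoint, self-adjoint or positive solution with a prescribed norm bound.

Thus $d_0$ is the spectral-norm distance from $X_0$ to $S_E$, and $d_j$ is the distance that remains when a correction of rank at most $j$ is free. The nonzero singular values of a real skew-symmetric matrix occur in pairs, so taking $j$ even loses nothing. This convention is kept throughout.

Solvability over Hermitian matrices goes back to Khatri and Mitra [10]. Huang, Yin and Guo [9] gave a finite iteration that decides solvability over skew-symmetric matrices and finds the solution nearest to $X_0$ in the Frobenius norm. Their paper is our starting point. Liao and Lei [11] solved the symmetric Frobenius problem by matrix decompositions. Wang, Li and Lim [17] minimize residuals of such equations, in closed form for the Frobenius norm and iteratively for other Schatten norms.

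Structured solutions of least spectral norm are known for the one-sided equation; see Mackey, Mackey and Tisseur [12] and Adhikari and Alam [1]. These results rest on the dilation theorem of Parrott [13] and Davis, Kahan and Weinberger [5], in which one block is unknown. The two-sided equation leaves two unknown blocks, on subspaces that need not be orthogonal. Singular values of completions of partial matrices were studied by Gohberg et al. [8]. For operators, the one-sided equation is settled by the lemmas of Douglas [6] and Sebestyén [16]. Positive solutions of $AXB=C$ are treated in [2,4], under range hypotheses or through auxiliary operators. To our knowledge, no formula for $d_j$ has been given for general $A$ and $B$.

To state the answer, call a continuous family $V_\theta$ $(\theta\in\mathbb R)$ of subspaces of fixed dimension a *loop* if $V_{\theta+\pi}=V_\theta$. A real loop is *twisted* if a basis of $V_0$, continued along $0\le\theta\le\pi$, returns with the opposite orientation. This property is unchanged by a continuous $\pi$-periodic family of linear maps that are injective on $V_\theta$.

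Put $M=R(A^*)$, $N=R(B)$, $D=M\cap N$, $M'=M\cap D^\perp$ and $N'=N\cap D^\perp$. The sum $M+N=D\oplus M'\oplus N'$ is direct, so
$$E_\theta=(D\times D)+\{(u+v\cos\theta,\ v\sin\theta):u\in M',\ v\in N'\}\tag{1}$$
is a loop in $\mathbb F^n\times\mathbb F^n$. For $X\in S_E$ consider the form
$$(x,y)\mapsto2\operatorname{Re}x^*(X-X_0)y\qquad\text{on }E_\theta.\tag{2}$$
It does not depend on $X$. Indeed, if $Y\in\mathcal K$ and $AYB=0$, then on $E_\theta$ we have $x^*Yy=v^*Yv\cos\theta\sin\theta$, whose real part is zero.

Let $\mu_1(\theta)\ge\mu_2(\theta)\ge\cdots$ be the positive eigenvalues of (2), continued by zeros, and put
$$\alpha_j=\max_\theta\mu_{j+1}(\theta)\quad(j\ge0),\qquad\beta_j=\min_\theta\mu_j(\theta)\quad(j\ge1).$$
If $\alpha_j<\beta_j$, the eigenvectors for $\mu_1(\theta),\dots,\mu_j(\theta)$ span a loop. We call $j$ *exceptional* if we are in case (a), $j\ge2$, $\alpha_j<\beta_j$, and this loop is twisted. Our main result is
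$$d_j=\begin{cases}\beta_j&\text{if $j$ is exceptional},\\ \alpha_j&\text{otherwise}.\end{cases}\tag{3}$$

The case $j=0$ is convex. It is closely related to the Kalman–Yakubovich–Popov lemma [15] and to a two-term decomposition of bilinear forms of Pisier and Shlyakhtenko [14]. For $j>0$ the problem is not convex, and the structure of $X$ cannot be recovered by averaging. Our construction pairs eigenvalues of opposite sign characteristic. This device belongs to the theory of indefinite inner products [7], and a related one is used for indefinite Riccati inequalities by Barabanov [3]. Here it must produce two unknown blocks at once and within $\mathcal K$, which is where orientation enters.

Section 2 gives the construction and proves (3). Section 3 deduces the solution of Problem II. The examples in Section 4 show that the exception occurs, and that the Frobenius-optimal solution can miss $d_0$ by an unbounded factor.

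## 2. The solution of Problem I

We first solve an inertia problem with two unknown diagonal blocks, and then reduce Problem I to it. A *pair* $(S,K)$ of size $(r_1,r_2)$ consists of a Hermitian matrix $S$, real in cases (a) and (c), and a matrix $K\in\mathcal K$, both partitioned with diagonal blocks of orders $r_1,r_2$. Write
$$S=\begin{pmatrix}S_1&G\\G^*&S_2\end{pmatrix},\qquad K=\begin{pmatrix}K_1&H\\-H^*&K_2\end{pmatrix},\qquad Q(S,K)=\begin{pmatrix}S&-K\\K&S\end{pmatrix}.$$
In case (a), $Q(S,K)$ commutes with $(x,y)\mapsto(-y,x)$, so $\nu(Q(S,K))$ is even.

The analogue of (1) is the loop
$$\mathcal E_\theta=\{((u,v\cos\theta),(0,v\sin\theta)):u\in\mathbb F^{r_1},\ v\in\mathbb F^{r_2}\}.$$
In the coordinates $(u,v)$, the restriction of $Q(S,K)$ to $\mathcal E_\theta$ has the matrix
$$\Phi(\theta)=\begin{pmatrix}S_1&\Phi_{12}(\theta)\\\Phi_{21}(\theta)&S_2\end{pmatrix},\qquad
\begin{aligned}\Phi_{12}(\theta)&=G\cos\theta-H\sin\theta,\\ \Phi_{21}(\theta)&=G^*\cos\theta-H^*\sin\theta.\end{aligned}$$
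It does not involve $K_1$ or $K_2$. We use these formulas also for complex $\theta$. Then $\Phi(0)=S$, $\Phi(\bar\theta)=\Phi(\theta)^*$, and $\Phi(\theta+\pi)=\Gamma\Phi(\theta)\Gamma$ with $\Gamma=\operatorname{diag}(I,-I)$.

A pair is *regular* if the following conditions hold:

- $r_1=r_2=r\ge1$, $K_1=K_2=0$, and $S$ is nonsingular;
- $\det\Phi$ has exactly $2r$ zeros in the strip $0\le\operatorname{Re}\theta<\pi$, all simple;
- $\nu(\Phi(\theta))\le\nu(S)$ for all real $\theta$.

Below, a *zero* always means a zero of $\det\Phi$ in this strip.

**Algorithm 2.1.**

*Step 1.* Input a regular pair $(S,K)$.

*Step 2.* For each zero $t$, find a nonzero null vector $f_t=(u_t,v_t)$ of $\Phi(t)$. Put $\varepsilon_t=f_{\bar t}^*\Phi'(t)f_t$.

*Step 3.* Arrange the zeros in $r$ couples $(t,\hat t)$. If $\operatorname{Im}t>0$, take $\hat t=\bar t$. Read the real zeros in increasing order, as opening brackets when $\varepsilon_t>0$ and closing brackets when $\varepsilon_t<0$, and couple matching brackets $t<\hat t$. Scale the null vectors so that $(\varepsilon_t,\varepsilon_{\hat t})=(1,-1)$ for real couples and $(i,-i)$ for the others.

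*Step 4.* Put
$$a_t=(u_t,\ \Phi_{12}'(t)v_t),\qquad b_t=(v_t,\ -\Phi_{21}'(t)u_t).$$
Let $L_1$ and $L_2$ be the complex spans, over all couples, of the vectors $a_t+a_{\hat t}$ and $b_t+b_{\hat t}$, respectively.

*Step 5.* Output unitary matrices $O_1,O_2$ with $L_l=L(O_l)$, where
$$L(O)=\{(y,\xi):y-\xi=O(y+\xi)\}.$$

Step 2 is a quadratic eigenvalue problem in $e^{i\theta}$. The next three lemmas justify the remaining steps.

**Lemma 2.1.** *For each zero $t$, the kernel of $\Phi(t)$ is one-dimensional and $\varepsilon_t\ne0$. The brackets in Step 3 are balanced.*

**Proof.** We have $0\ne(\det\Phi)'(t)=\operatorname{tr}(\operatorname{adj}\Phi(t)\,\Phi'(t))$. Hence $\Phi(t)$ has corank one, its adjugate is a nonzero multiple of $f_tf_{\bar t}^*$, and $\varepsilon_t\ne0$.

At a real zero, one eigenvalue of $\Phi$ crosses $0$ with derivative $\varepsilon_t/\|f_t\|^2$. So if $\theta\in(0,\pi]$ is not a zero, the number of opening brackets in $(0,\theta)$ minus the number of closing ones is $\nu(S)-\nu(\Phi(\theta))$. This is nonnegative, and it vanishes at $\theta=\pi$. □

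Put $[(\tilde y,\tilde\xi),(y,\xi)]=\tilde y^*\xi+\tilde\xi^*y$. For any pair with $S$ nonsingular, define also the Hermitian form
$$h((\tilde y,\tilde\xi),(y,\xi))=\tilde y^*Sy-(K\tilde y+\tilde\xi)^*S^{-1}(Ky+\xi)$$
on $\mathbb C^{r_1+r_2}\times\mathbb C^{r_1+r_2}$. We identify $(y,\xi)$ with $((y_1,\xi_1),(y_2,\xi_2))$. As arguments of $h$, the symbols $a_t$ and $b_t$ stand for $(a_t,0)$ and $(0,b_t)$.

**Lemma 2.2.** *Let $t,\tau$ be zeros. Put $e=\varepsilon_t$ if $\tau=t$, and $e=0$ otherwise. For any scaling of the null vectors,*
$$[a_{\bar\tau},a_t]=e,\qquad[b_{\bar\tau},b_t]=-e,\tag{4}$$
$$h(a_{\bar\tau},a_t)=h(b_{\bar\tau},b_t)=e\cot\tau,\qquad h(b_{\bar\tau},a_t)=-e\csc\tau.\tag{5}$$

**Proof.** Write $f_t=(u,v)$ and $f_{\bar\tau}=(\tilde u,\tilde v)$, and put
$$\varphi(\theta)=\tilde u^*\Phi_{12}(\theta)v,\qquad\psi(\theta)=\tilde v^*\Phi_{21}(\theta)u.$$
The equations $\Phi(t)f_t=0$ and $f_{\bar\tau}^*\Phi(\tau)=0$ give
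$$-\tilde u^*S_1u=\varphi(t)=\psi(\tau),\qquad-\tilde v^*S_2v=\psi(t)=\varphi(\tau).$$
By definition,
$$[a_{\bar\tau},a_t]=\varphi'(t)+\psi'(\tau),\qquad-[b_{\bar\tau},b_t]=\psi'(t)+\varphi'(\tau).$$
If $\tau=t$, both sums equal $\varepsilon_t$. Otherwise $\sin(t-\tau)\ne0$. The function $\psi(\theta)-\varphi(t+\tau-\theta)$ is a combination of $\cos\theta$ and $\sin\theta$ that vanishes at $t$ and $\tau$, so it vanishes identically. Differentiating it shows that both sums are zero. This proves (4).

Using $\Phi(t)f_t=0$, we find that the vector $Ky+\xi$ equals
$$\begin{aligned}(\Phi_{12}'(t)v,\ \Phi_{21}'(0)u)&=-S(u\cos t,\ v)/\sin t&&\text{for }a_t,\\
(-\Phi_{12}'(0)v,\ -\Phi_{21}'(t)u)&=S(u,\ v\cos t)/\sin t&&\text{for }b_t.\end{aligned}$$
Use the right sides for the first argument of $h$ and the left sides for the second. Then
$$\begin{aligned}h(a_{\bar\tau},a_t)&=-\psi(\tau)+(\varphi'(t)\cos\tau+\psi'(0))/\sin\tau,\\
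h(b_{\bar\tau},b_t)&=-\varphi(\tau)+(\varphi'(0)+\psi'(t)\cos\tau)/\sin\tau,\\
h(b_{\bar\tau},a_t)&=\psi(0)-(\varphi'(t)+\psi'(0)\cos\tau)/\sin\tau.\end{aligned}$$
Every combination $g$ of sine and cosine satisfies
$$g'(0)=g(\tau)\sin\tau+g'(\tau)\cos\tau,\qquad g'(\tau)=g'(0)\cos\tau-g(0)\sin\tau.$$
Substituting these identities and using (4) gives (5). □

**Lemma 2.3.** *The unitary matrices in Step 5 exist, and $h$ is positive definite on $L(O_1)\times L(O_2)$.*

**Proof.** By (5), vectors from different couples are $h$-orthogonal. For one couple, put $\Delta g=\varepsilon_t(g(t)-g(\hat t))$. The Gram matrix of $h$ on $a_t+a_{\hat t}$ and $b_t+b_{\hat t}$ is
$$\begin{pmatrix}\Delta\cot&-\Delta\csc\\-\Delta\csc&\Delta\cot\end{pmatrix}.$$
Its eigenvalues are $\Delta g$ for $g(\theta)=\cot(\theta/2)$ and for $g(\theta)=-\tan(\theta/2)$. Both functions decrease strictly on $(0,\pi)$, so $\Delta g>0$ for a real couple. Both have negative imaginary part in the upper half-plane, so $\Delta g=-2\operatorname{Im}g(t)>0$ for a nonreal couple. Hence $h$ is positive definite on $L_1\times L_2$, and $\dim L_1=\dim L_2=r$.

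By (4) and $\varepsilon_t+\varepsilon_{\hat t}=0$, the form $[\cdot,\cdot]$ vanishes on $L_l$. Thus $\|y+\xi\|=\|y-\xi\|$ on $L_l$. It follows that $(y,\xi)\mapsto y+\xi$ maps $L_l$ bijectively onto $\mathbb C^r$, and that $y+\xi\mapsto y-\xi$ is unitary. □

**Lemma 2.4.** *The null vectors can be chosen so that $O_1,O_2$ are real in case (a) and symmetric in case (c). In case (a), if there is a real zero, another such choice changes the signs of both $\det O_1$ and $\det O_2$.*

**Proof.** *Case (a).* Choose $f_{\bar t}=\overline{f_t}$ for all zeros. For nonreal $t$, multiplying $f_t$ by $c$ then multiplies $\varepsilon_t$ by $c^2$, so the scaling in Step 3 is possible. The spanning vectors of $L_l$ are real, and hence $O_l$ is real.

Now replace $f_{\hat t}$ by $-f_{\hat t}$ in one real couple. By (4),
$$[a_t+a_{\hat t},a_t-a_{\hat t}]=2,\qquad[b_t+b_{\hat t},b_t-b_{\hat t}]=-2.$$
So each new $L_l$ differs from the old one and meets it in dimension $r-1$. The old and new matrices $O_l$ therefore differ by a reflection.

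*Case (c).* Here $\overline{\Phi(\theta)}=\Phi(-\bar\theta)$. A zero $t$ with null vector $f=(u,v)$ thus has the mirror image
$$(t^\sharp,f^\sharp)=\begin{cases}(t,(\bar u,\bar v)),&\operatorname{Re}t=0,\\(\pi-\bar t,(\bar u,-\bar v)),&\operatorname{Re}t>0.\end{cases}$$
Let $\kappa(y,\xi)=(\bar y,-\bar\xi)$. Mirroring replaces $a_t$ by $\kappa a_t$ and $b_t$ by $\pm\kappa b_t$, with the plus sign exactly when $\operatorname{Re}t=0$. By (4) it replaces $\varepsilon_t$ by $-\overline{\varepsilon_t}$. It preserves imaginary parts of zeros, and it reverses both the order and the type of the brackets. Hence it permutes the couples and respects the scaling in Step 3.

If two couples are exchanged, choose the vectors for one and mirror them for the other. If a real couple is fixed, take $f_{\hat t}=f_t^\sharp$. If a nonreal couple is fixed, mirroring is an antilinear involution on each of its two kernels, and we choose fixed vectors. Then $\varepsilon_t$ is purely imaginary, and a real scaling makes it $i$.

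With these choices $\kappa L_l=L_l$. This means $\overline{O_l}O_l=I$, so the unitary matrix $O_l$ is symmetric. □

We next identify what prevents a small inertia. A Hermitian form is *$j$-obstructed* along a loop if one of the following holds:

1. it is negative definite on a $(j+1)$-dimensional subspace of some member of the loop;
2. we are in case (a), and it is negative definite on each member of a twisted loop of $j$-dimensional subspaces of the members of the given loop.

A pair is $j$-obstructed if $Q(S,K)$ is $j$-obstructed along $\mathcal E_\theta$. Increasing a form cannot create an obstruction.

**Lemma 2.5.** *A form $Q$ with $\nu(Q)\le j$ is not $j$-obstructed along any loop.*

**Proof.** The orthogonal projection onto the negative eigenspace of $Q$ is injective on every subspace on which $Q$ is negative definite. Such a subspace therefore has dimension at most $j$. A loop of such subspaces of dimension $j$ is mapped onto a constant loop, so it is not twisted. □

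The next two lemmas give the converse, up to the choice of the diagonal blocks and an arbitrarily small shift.

**Lemma 2.6.** *If a regular pair is not $j$-obstructed, there is $Y=\operatorname{diag}(Y_1,Y_2)\in\mathcal K$ with $\nu(Q(S,K+Y))\le j$.*

**Proof.** We begin with an observation valid for any pair with $S$ nonsingular. Suppose that $h$ is positive definite on $L(O_1)\times L(O_2)$. It remains so for nearby unitary matrices $O_l'$. If these do not have the eigenvalue $-1$, then $L(O_l')$ is the graph of the skew-Hermitian matrix
$$Y_l=(I-O_l')(I+O_l')^{-1}.$$
Positivity of $h$ now says that $S-(K+Y)^*S^{-1}(K+Y)>0$. This matrix is the Schur complement of $S$ in $Q(S,K+Y)$, so
$$\nu(Q(S,K+Y))=\nu(S).\tag{6}$$

Take $O_1,O_2$ from Lemmas 2.3 and 2.4, and note that $\nu(S)=\nu(\Phi(0))\le j$. In cases (b) and (c), choose $O_l'=e^{i\rho}O_l$ with $\rho\ne0$ small and real. In case (c), $Y_l$ is symmetric as well as skew-Hermitian. So $Y\in\mathcal K$ in both cases, and (6) finishes the proof.

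In case (a), write $\det O_l=(-1)^{\delta_l}$ with $\delta_l\in\{0,1\}$. Add $\delta_l$ coordinates to block $l$. Give each new coordinate the diagonal entry $-1$ in $S$, and let all other new entries of $S$ and $K$ be zero. Call the result $(\tilde S,\tilde K)$.

Each new coordinate adds $|\xi|^2-|y|^2$ to $h$. Hence the new form is positive definite on $L(\tilde O_1)\times L(\tilde O_2)$, where $\tilde O_l=\operatorname{diag}(O_l,-I_{\delta_l})$. These real orthogonal matrices have determinant $1$, so they are limits of real orthogonal matrices without the eigenvalue $-1$. By (6), some real skew-symmetric block diagonal $\tilde Y$ satisfies
$$\nu(Q(\tilde S,\tilde K+\tilde Y))=\nu(S)+\delta_1+\delta_2.\tag{7}$$
If this number is at most $j$, deleting the new coordinates gives the required $Y$. The number is even, so the only remaining possibility is $\nu(S)=j$ and $\delta_1=\delta_2=1$.

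In that situation, if there is a real zero, Lemma 2.4 lets us change to $\delta_1=\delta_2=0$, and we are done. Suppose there is none. Then $\Phi(\theta)$ is nonsingular with $j$ negative eigenvalues for all real $\theta$. Its negative eigenspaces define a loop $V_\theta\subset\mathcal E_\theta$, which by hypothesis is not twisted. Let $e',e''$ be the new coordinate vectors in blocks 1 and 2. The loop
$$V_\theta\oplus\mathbb R(e',0)\oplus\mathbb R(e''\cos\theta,\ e''\sin\theta)$$
is twisted and has dimension $j+2$. The form $Q(\tilde S,\tilde K+\tilde Y)$ is negative definite on its members. By (7) this form has exactly $j+2$ negative eigenvalues, which contradicts Lemma 2.5. □

**Lemma 2.7.** *Let $(S,K)$ be any pair that is not $j$-obstructed. For every $\epsilon>0$ there is $Y=\operatorname{diag}(Y_1,Y_2)\in\mathcal K$ with $\nu(Q(S+\epsilon I,K+Y))\le j$.*

**Proof.** Absorb $K_1,K_2$ into $Y$, so that $K_1=K_2=0$. We may add coordinates, since passing to a principal submatrix does not increase $\nu$. We may also increase $Q(S,K)$ by arbitrarily small amounts. We use these operations to reach a regular pair that is not $j$-obstructed.

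*Step 1.* Add uncoupled coordinates with diagonal entry $1$ in $S$ until $r_1=r_2\ge1$. Deleting these coordinates from a vector does not increase the value of the form. Deletion is thus injective on negative definite subspaces, and it would carry a new obstruction to an old one. Then add a small positive multiple of $I$ to make $S$ nonsingular.

*Step 2.* Let $k=\max_\theta\nu(\Phi(\theta))\le j$. If $\nu(S)<k$, choose $\eta\in(0,\pi/2)$ so that $\Phi$ is nonsingular on $[-\eta,\eta]$. Take the direct sum with $k-\nu(S)$ copies of the following pair of size $(1,1)$:
$$\left(\begin{pmatrix}\cos\eta&1\\1&\cos\eta\end{pmatrix},\ 0\right).$$
Each copy adds one negative eigenvalue to $\Phi(\theta)$ when $\operatorname{dist}(\theta,\pi\mathbb Z)<\eta$, and none otherwise. The new maximum is still $k$, and it is attained at $\theta=0$. At $\theta=\eta$ there are fewer than $j$ negative eigenvalues. So neither kind of obstruction is present, and $S$ is still nonsingular.

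*Step 3.* Let the size now be $(r,r)$. Among pairs $(S',K')$ with $K_1'=K_2'=0$, those satisfying
$$Q(S,K)<Q(S',K')<Q(S,K)+\epsilon'I$$
form a nonempty open set. None is $j$-obstructed. For small $\epsilon'$, each has $S'$ nonsingular and $\nu(S')=\nu(S)$, and therefore satisfies the third condition of regularity.

It remains to secure the second condition. The function $e^{2ir\theta}\det\Phi(\theta)$ is a polynomial of degree at most $2r$ in $e^{2i\theta}$. The product of its two extreme coefficients and its discriminant is a polynomial in the real parameters of the pair. This product is not identically zero. Indeed, $S_1=G=I$, $H=0$ and $S_2=\operatorname{diag}(2,\dots,r+1)$ give $\det\Phi=\prod_{l=2}^{r+1}(l-\cos^2\theta)$, which has $2r$ simple zeros in the strip. Our open set therefore contains a regular pair, and Lemma 2.6 applies. □

**Theorem 2.1.** *In each of the cases (a), (b), (c), let $S_E\ne\emptyset$ and $X_0\in\mathcal K$, and let $j\ge0$ be even in case (a). Then*
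$$\inf_{X\in S_E}\sigma_{j+1}(X-X_0)=\begin{cases}\min_\theta\mu_j(\theta)&\text{if $j$ is exceptional},\\ \max_\theta\mu_{j+1}(\theta)&\text{otherwise}.\end{cases}$$
*For $j=0$ the infimum is attained. No $j$ is exceptional if $R(A^*)\cap R(B)=\{0\}$.*

**Proof.** Replacing $C$ by $C-AX_0B$, we may assume $X_0=0$. Let $d$ denote the right side, and let $\gamma>0$. The eigenvalues of $Q(\gamma I,X)$ are $\gamma\pm\sigma_k(X)$, $1\le k\le n$. Hence
$$\sigma_{j+1}(X)\le\gamma\iff\nu(Q(\gamma I,X))\le j.\tag{8}$$

*Step 1. For $X\in S_E$, the form $Q(\gamma I,X)$ is $j$-obstructed along $E_\theta$ if and only if $\gamma<d$.*

Its restriction to $E_\theta$ has one negative eigenvalue for each $\mu_k(\theta)>\gamma$. So an obstruction of the first kind exists exactly when $\gamma<\alpha_j$.

Let $\gamma\ge\alpha_j$. An obstruction of the second kind requires case (a), $j\ge2$ and $\gamma<\beta_j$. Under these conditions the negative eigenspaces of the restrictions form the loop belonging to $\mu_1,\dots,\mu_j$. Any loop of $j$-dimensional negative definite subspaces of $E_\theta$ projects isomorphically onto this one. A twisted such loop therefore exists exactly when $j$ is exceptional.

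*Step 2. Lower bound.* If $X\in S_E$ and $\gamma>\sigma_{j+1}(X)$, then (8), Lemma 2.5 and Step 1 give $\gamma\ge d$. Thus $d_j\ge d$.

*Step 3. Upper bound.* Fix $X_*\in S_E$. Let the columns of $T$ be bases of $D$, $M'$ and $N'$, in this order, chosen real in cases (a) and (c). In these coordinates, the restriction of $Q(\gamma I,X_*)$ to $(M+N)\times(M+N)$ is $Q(\gamma T^*T,T^*X_*T)$, and $E_\theta=(D\times D)\oplus\mathcal E_\theta$.

Take $\gamma>d$ such that the block $Q_D$ belonging to $D\times D$ is nonsingular. This excludes finitely many values. Put $j_0=\nu(Q_D)$. By Step 1 we have $j_0\le j$, and $j_0$ is even in case (a).

The Schur complement of $Q_D$ is $Q(S,K)$ for a pair of size $(\dim M',\dim N')$. To see this, note that the shape $\left(\begin{smallmatrix}P&-R\\R&P\end{smallmatrix}\right)$ is preserved by sums, products and inverses. The same holds if $P,R$ are required to be real, or if $P$ is required to be real and $R$ purely imaginary.

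Completing the square is a fixed change of variables $(w,z)\mapsto(w+Zz,z)$ with $w\in D\times D$. It preserves every $E_\theta$ and turns the form into $Q_D\oplus Q(S,K)$. A $(j-j_0)$-obstruction of $(S,K)$, together with the negative eigenspace of $Q_D$, would give a $j$-obstruction of $Q(\gamma I,X_*)$. By Step 1 there is none.

Let $\gamma'>\gamma$, and choose $\epsilon>0$ with $\epsilon I\le(\gamma'-\gamma)T^*T$. Lemma 2.7 gives $Y$ with $\nu(Q(S+\epsilon I,K+Y))\le j-j_0$. Put
$$X=(T^+)^*\big(T^*X_*T+\operatorname{diag}(0,Y_1,Y_2)\big)T^+.$$
Then $X\in\mathcal K$, and $x^*Xy=x^*X_*y$ for $x\in M$ and $y\in N$. Hence $X\in S_E$. Since $X$ vanishes on $(M+N)^\perp$,
$$\begin{aligned}\nu(Q(\gamma'I,X))&=\nu(Q(\gamma'T^*T,\ T^*XT))\\&\le\nu(Q(\gamma T^*T+\operatorname{diag}(0,\epsilon I),\ T^*XT))\\&=j_0+\nu(Q(S+\epsilon I,K+Y))\le j.\end{aligned}$$
By (8), $d_j\le\gamma'$. Letting $\gamma$ and $\gamma'$ decrease to $d$ gives $d_j\le d$.

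The infimum $d_0$ is attained because $S_E$ is a finite-dimensional affine space. Finally, if $D=\{0\}$, the form (2) vanishes on $E_0$. Then $\beta_j=0$, so $j$ is not exceptional. □

The curves can be obtained directly from the data. For $\sin\theta\ne0$,
$$E_\theta=\{(x+y\cos\theta,\ y\sin\theta):x\in M,\ y\in N\}.\tag{9}$$
Put $x=A^*u$, $y=Bv$ and $\tilde C=C-AX_0B$. For such $\theta$ and $\gamma>0$, the number of indices $k$ with $\mu_k(\theta)>\gamma$ is then
$$\nu\begin{pmatrix}\gamma AA^*&\gamma AB\cos\theta-\tilde C\sin\theta\\(\gamma AB\cos\theta-\tilde C\sin\theta)^*&\gamma B^*B\end{pmatrix}.$$

## 3. The solution of Problem II

The formula for $d_0$ involves no dimension-dependent constant, so it passes to Hilbert space. Let $A:\mathcal H\to\mathcal H_1$, $B:\mathcal H_2\to\mathcal H$ and $C:\mathcal H_2\to\mathcal H_1$ be bounded operators. Nothing is assumed about their ranges.

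**Theorem 3.1.** *Let the spaces be all real or all complex, and let $\gamma\ge0$. There is an operator $X=-X^*$ with $AXB=C$ and $\|X\|\le\gamma$ if and only if*
$$(\operatorname{Re}\langle Cv,u\rangle)^2\le\gamma^2\big(\|A^*u\|^2\|Bv\|^2-(\operatorname{Re}\langle ABv,u\rangle)^2\big)\tag{10}$$
*for all $u\in\mathcal H_1$ and $v\in\mathcal H_2$.*

**Proof.** Suppose first that the spaces are real.

*Necessity.* Since $Xy\perp y$ for all $y$, the operator $\gamma I\cos\theta+X\sin\theta$ has norm at most $\gamma$. Hence
$$\gamma\langle ABv,u\rangle\cos\theta+\langle Cv,u\rangle\sin\theta\le\gamma\|A^*u\|\|Bv\|.$$
Maximizing over $\theta$ gives (10).

*Sufficiency.* Take finite-dimensional subspaces $U_1\subset\mathcal H_1$ and $U_2\subset\mathcal H_2$, and put $M=A^*U_1$ and $N=BU_2$. By (10), $\langle Cv,u\rangle=0$ whenever $A^*u$ and $Bv$ are linearly dependent. Thus $c(A^*u,Bv)=\langle Cv,u\rangle$ is a well-defined bilinear form on $M\times N$, and it is skew-symmetric on $D=M\cap N$.

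This form extends to a skew-symmetric form on $D\oplus M'\oplus N'$ that vanishes on $M'\times M'$ and on $N'\times N'$. The conditions $\langle Xy,x\rangle=c(x,y)$ for $x\in M$, $y\in N$ are therefore a consistent instance of Problem I on $M+N$. Take $X_0=0$.

At the vector in (9), $\gamma$ times the squared norm minus the form (2) equals
$$\gamma(\|x\|^2+\|y\|^2)+2\gamma\langle x,y\rangle\cos\theta-2c(x,y)\sin\theta.$$
By (10) this is at least $\gamma(\|x\|-\|y\|)^2\ge0$. So $\mu_1(\theta)\le\gamma$ when $\sin\theta\ne0$, and for all $\theta$ by continuity.

Theorem 2.1 gives a skew-symmetric solution on $M+N$ of norm at most $\gamma$. Extended by zero, it satisfies $\langle AXBv,u\rangle=\langle Cv,u\rangle$ for $u\in U_1$ and $v\in U_2$. As $U_1,U_2$ increase, these operators form a bounded net. Any cluster point in the weak operator topology is the required solution.

For complex spaces, apply the real case to the inner products $\operatorname{Re}\langle\cdot,\cdot\rangle$. If $X$ is a real-linear solution, then $y\mapsto\frac12(Xy-iX(iy))$ is a complex-linear skew-adjoint solution with the same bound. □

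For real matrices with $S_E\neq\emptyset$ and $X_0$ skew-symmetric, this gives the spectral-norm counterpart of the approximation problem in [9]:
$$\min_{X\in S_E}\|X-X_0\|=\sup_{u,v}\frac{|u^{\mathrm T}(C-AX_0B)v|}{\sqrt{\|A^{\mathrm T}u\|^2\|Bv\|^2-(u^{\mathrm T}ABv)^2}},\tag{11}$$
where $0/0$ is read as $0$. The denominator is the area of the parallelogram spanned by $A^{\mathrm T}u$ and $Bv$.

**Theorem 3.2.** *Let the spaces be complex, and let $a<b$ be real. There is a self-adjoint $X$ with $AXB=C$ and $aI\le X\le bI$ if and only if*
$$|\langle(C-aAB)v,u\rangle|+|\langle(bAB-C)v,u\rangle|\le(b-a)\|A^*u\|\|Bv\|\tag{12}$$
*for all $u,v$. In particular, $AXB=C$ has a positive semidefinite solution if and only if (12) holds with $a=0$ for some $b>0$.*

**Proof.** Put $\gamma=(b-a)/2$ and $C'=C-\frac{a+b}2AB$. The requirements say that $Z=i(X-\frac{a+b}2I)$ is skew-adjoint, $\|Z\|\le\gamma$ and $AZB=iC'$. Write $c=\langle C'v,u\rangle$ and $g=\langle ABv,u\rangle$. By Theorem 3.1, such a $Z$ exists exactly when
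$$|\gamma\operatorname{Re}g+i\operatorname{Im}c|\le\gamma\|A^*u\|\|Bv\|$$
for all $u,v$. Replacing $v$ by $e^{i\rho}v$ turns the left side into
$$\tfrac12\big|e^{i\rho}(\gamma g+c)+e^{-i\rho}\,\overline{(\gamma g-c)}\big|.$$
Its maximum over $\rho$ is $\frac12(|\gamma g+c|+|\gamma g-c|)$, which gives (12). □

For real data, apply Theorem 3.2 to the complexified operators and take the real part of $X$. Condition (12) must still be tested on complex vectors.

## 4. Examples

All computations below are exact, and $X_0=0$.

**Example 1.** The eigenvalue curves alone do not determine $d_j$ in case (a). Let $n=4$, $A=(e_1,e_2,e_3)^{\mathrm T}$ and $B=(e_1,e_2,e_4)$. Then $AXB$ determines a real skew-symmetric $X$. Consider $C=AX_*B$ for the two choices
$$X_*=e_1e_2^{\mathrm T}-e_2e_1^{\mathrm T}\qquad\text{and}\qquad X_*=\begin{pmatrix}0&I_2\\-I_2&0\end{pmatrix}.$$
Since $d_2=\sigma_3(X_*)$, we have $d_2=0$ for the first and $d_2=1$ for the second.

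The space $E_\theta$ is given by $y_3=0$ and $(x_4,y_4)=w(\cos\theta,\sin\theta)$. The forms (2) are, respectively,
$$2(x_1y_2-x_2y_1)\qquad\text{and}\qquad-2x_3y_1+2w(x_2\sin\theta-y_2\cos\theta).$$
Both have eigenvalues $1,1,0,0,-1,-1$ for every $\theta$, so $\alpha_2=0$ and $\beta_2=1$ in both cases. For the first form the top eigenspace is constant. For the second it is spanned by
$$(e_3,-e_1),\qquad(e_4\cos\theta+e_2\sin\theta,\ e_4\sin\theta-e_2\cos\theta).$$
The last vector changes sign after a period, so this loop is twisted, as Theorem 2.1 requires.

Over skew-Hermitian matrices, the second equation has the solutions $X_*+\operatorname{diag}(0,0,i\rho_1,i\rho_2)$ with $\rho_1,\rho_2$ real. Here $\sigma_3\to0$ as $\rho_1,\rho_2\to\infty$, so $d_2=\alpha_2=0$. All these solutions have determinant $1$. Thus for $j>0$ the infimum need not be attained.

**Example 2.** In case (a), let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ be positive definite, let $C$ be symmetric, and write
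$$A=(I,\ \Lambda),\qquad B=\begin{pmatrix}I\\-\Lambda\end{pmatrix},\qquad X=\begin{pmatrix}X_1&W\\-W^{\mathrm T}&X_2\end{pmatrix}.$$
The equation splits into $X_1=\Lambda X_2\Lambda$ and $W\Lambda+\Lambda W^{\mathrm T}=-C$. The solution $X_F$ of least Frobenius norm, which the iteration of [9] computes from a zero start, has
$$X_1=X_2=0,\qquad w_{kl}=-\frac{c_{kl}\lambda_l}{\lambda_k^2+\lambda_l^2}.\tag{13}$$

Take $\Lambda=\operatorname{diag}(1,2)$ and $C=-3\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then $\|X_F\|=6/5$. The solution with $X_1=X_2=0$ and $W=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ has norm $1$. It is optimal, since for $u=v=(\sqrt2,1)^{\mathrm T}$ the numerator and denominator in (11) both equal $6\sqrt2$.

**Example 3.** The ratio $\|X_F\|/d_0$ is unbounded. In the setting of Example 2, take $\lambda_k=\epsilon^k$ and $C=-(W_0\Lambda+\Lambda W_0^{\mathrm T})$, where $W_0$ has zero diagonal and off-diagonal entries $1/(k-l)$. Hilbert's inequality gives $d_0\le\|W_0\|\le\pi$.

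As $\epsilon\to0$, the matrix $W$ in (13) tends to the strictly lower triangular part of $W_0$. Testing this limit on the vector of ones shows that its norm is at least
$$\frac1r\sum_{k=1}^{r-1}\frac{r-k}{k}>\ln r-1.$$
Since $n=2r$, for small $\epsilon$ we obtain $\|X_F\|/d_0>(\ln(n/2)-1)/\pi$.
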